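# Logarithmically Many Spare Channels Are Necessary and Sufficient for Generalized Graph Polynomial Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wide a linear residual graph network with $L$ layers must be to compute a given multi-channel polynomial filter of degree at most $L$. This network is the generalized polynomial model that Wimalawarne and Suzuki left for future study. We show that three ranks of the filter give a number $w$ such that the minimal width lies between $w$ and $w+O(\log\min(w,L))$. We also show that the logarithmic term is necessary. Algebraically, every real monic $n\times n$ matrix polynomial of degree $L$ becomes a product of linear factors after $O(\log\min(n,L))$ rows and columns are added, and this order is optimal. The obstruction is the logarithmic discrepancy of planar point sets. For quadratic polynomials one row and one column suffice, so every monic quadratic matrix equation can be solved up to a residual of rank one.

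## 1 Introduction

Polynomials of the normalized adjacency matrix are a standard tool for node classification, particularly on non-homophilous graphs (Chien et al., 2021; Wang and Zhang, 2022). Wimalawarne and Suzuki (2022) obtain such polynomials by deleting the activations from a scaled residual network. Their models GPCN and AGPCN use one weight matrix in all residual layers. In an appendix they introduce a *generalized polynomial model*, with a separate matrix in each layer, but do not analyze it.

In these models the coefficients of the filter are tied together by a product formula. It is natural to ask how many hidden channels this costs. Consider an $n\times n$ filter whose constant term is the identity. At least $n$ channels are needed. They are not always enough, because a matrix polynomial need not split into linear factors. Horner's rule uses $2n$ channels, since it stores the input next to an accumulator. We know of no earlier general bound with $o(n)$ spare channels, nor of a lower bound that tends to infinity.

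| Worst-case width, $n,L\ge2$ | $n\times n$ filters with constant term $I$ | All $n\times n$ filters |
|---|---|---|
| GPCN | at least $L(n-1)$ | $(L+1)n$ |
| AGPCN | at least $L(n-1)$ | at least $L(n-1)$ |
| Generalized model | $\mathbf{n+\Theta(\log\min(n,L))}$ | $2n$ |

*Table 1: Width needed for exact representation with $L$ layers. The bold entry is our main result. The other entries are elementary.*

In this paper, we determine the number of spare channels up to a constant factor. For the upper bound, we distribute the cyclic blocks of the polynomial among the layers by a schedule of low discrepancy. For the lower bound, we show that any narrow network would produce a planar distribution that is too uniform to exist. Together, the bounds determine the minimal width of every filter up to an additive term of optimal order.

## 2 Review

We first fix notation. Let $\bar A$ be the normalized adjacency matrix of a graph, and let $X$ be a feature matrix with $q$ columns. A *filter* with $C$ outputs is a polynomial $F(\lambda)=\sum_{k=0}^L\lambda^kF_k$ with $F_k\in\mathbb R^{q\times C}$. It acts by
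$$X\mapsto\sum_{k=0}^L\bar A^kXF_k .$$
If $\bar A$ has more than $L$ distinct eigenvalues, this map determines $F$. Our results therefore apply on each such graph. We write $[a]=\{1,\dots,a\}$, and $J_s$ for the nilpotent Jordan block of size $s$.

### 2.1 Graph Polynomial Convolution Models

Fix $\gamma\ne0$ and $L\ge1$. The generalized polynomial model of width $h$ is
$$X_0=XW_0,\qquad X_i=X_{i-1}+\gamma\bar AX_{i-1}W_i\quad(1\le i\le L),$$
where $W_1,\dots,W_L\in\mathbb R^{h\times h}$, and its logits are $X_LW_{L+1}$. It computes the filter
$$F(\lambda)=W_0(I+\gamma\lambda W_1)\cdots(I+\gamma\lambda W_L)W_{L+1}.\tag{1}$$

With the same linear input layer, the shared-weight models compute
$$F_k=\theta_kW_0W^kW_{L+1}.\tag{2}$$
AGPCN learns the scalars $\theta_k$, while the recursion of GPCN gives $\theta_k=\binom Lk\gamma^k$. The original paper prints $L\gamma^k$ for $0<k<L$. Our statements hold for either choice.

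### 2.2 Linear Factors of Matrix Polynomials

A square matrix polynomial is *monic* if its leading coefficient is $I$. Its monic factors correspond to suitably positioned invariant subspaces of its companion matrix (Gohberg et al., 1982). Linear factors need not exist, even over $\mathbb C$. For $n,L\ge2$, a right factor $zI-Z$ of $z^LI-J_n$ would give $Z^L=J_n$. Then $Z$ would be nilpotent and $Z^L$ would have nullity at least two, a contradiction.

## 3 Proposed Method

Let $h(F)$ be the least width for which (1) holds, with $L$ fixed. We separate it into a part forced by ranks and a part forced by factorization.

### 3.1 Rank Width

Define
$$\rho_0=\operatorname{rank}F_0,\qquad\rho_1=\operatorname{rank}[F_0\ \cdots\ F_L],\qquad\rho_2=\operatorname{rank}[F_0^\top\ \cdots\ F_L^\top].$$
The *rank width* of $F$ is $w(F)=\rho_1+\rho_2-\rho_0$. The network needs $\rho_1$ channels for its input and $\rho_2$ for its output, and the skip connections let these overlap in only $\rho_0$ dimensions. We call $h(F)-w(F)$ the number of *spare channels*.

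### 3.2 Bordered Factorization

Let $P$ be a real monic $n\times n$ polynomial of degree $L$. Let $b(P)$ be the least $r$ for which real matrices $Z_i$ of size $n+r$ satisfy
$$(zI-Z_1)\cdots(zI-Z_L)=\begin{pmatrix}P(z)&*\\ *&*\end{pmatrix}.$$
Let $b(n,L)$ be the maximum of $b(P)$ over all such $P$.

### 3.3 Scheduling the Blocks

Sort the cyclic blocks of the companion matrix of $P$ by decreasing size. Informally, a factorization assigns each block to a layer. We will see that $j$ consecutive layers at one end of the network must receive about $ja/L$ of the $a$ largest blocks, for all $j$ and $a$ at once. A border of size $r$ tolerates an error of order $r$ in these counts.

The pairs (layer, block) must therefore form a planar point set of discrepancy $O(r)$. The best discrepancy of $k$ points has order $\log k$ (van der Corput, 1935; Schmidt, 1972). The appendix turns both directions of this picture into proofs.

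## 4 Theoretical Analysis

**Theorem 1.** *For all $n,L\ge1$,*
$$2^{-20}\big(\log_2\min(n,L)-12\big)\le b(n,L)\le11\lceil\log_2\min(n,L)\rceil+4 .$$
*Moreover, $b(n,L)\ge1$ for $L\ge2$, and $b(n,2)=1$. In particular, $b(n,L)=\Theta(\log\min(n,L))$ for $n,L\ge2$.*

**Theorem 2.** *Every nonzero filter $F$, with $w=w(F)$, satisfies*
$$w\le h(F)\le w+\min\{\rho_0,\ b(w,L)\}.$$
*For all $n$ and $L$, some $n\times n$ filter with $F_0=I$ has $w(F)=n$ and $h(F)=n+b(n,L)$.*

For comparison, we record the cost of sharing the weights.

**Proposition 3.** *The least width that represents all $n\times n$ filters is $2n$ for the generalized model and $(L+1)n$ for GPCN. Some $n\times n$ filter with $F_0=I$ needs width at least $L(n-1)$ in both GPCN and AGPCN.*

The filters behind the logarithmic lower bound are explicit. They have the form $I-\lambda^L(J_{s_1}\oplus\dots\oplus J_{s_k})$. The proof allows arbitrary linear factors, so the bound also holds for layers $X_{i-1}U_i+\bar AX_{i-1}W_i$ with learned skip connections.

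Weight sharing can increase the size of a model. For the last filter in Proposition 3, the shared matrix has at least $L^2(n-1)^2$ entries. The $L$ separate matrices need only $L(n+O(\log n))^2$ entries in total.

The case $L=2$ has a consequence for matrix equations. It gives
$$z^2I+P_1z+P_0=(zI-Y)(zI-Z)+E,\qquad\operatorname{rank}E\le1.$$
Comparing coefficients yields $Z^2+P_1Z+P_0=E$. Hence **for all real square matrices $P_0,P_1$ of the same size, some real $Z$ satisfies $\operatorname{rank}(Z^2+P_1Z+P_0)\le1$.**

## 5 Related Methods

Wang and Zhang (2022) study the universality of linear spectral networks, and Roth and Liebig (2025) study filters with several inputs and outputs. Neither work determines the width of the factorized form (1). Kohn et al. (2022) identify linear convolutional networks with polynomial factorizations. We use their viewpoint. Their networks have one channel, and the obstruction in their one-dimensional, stride-one case is the number of real roots.

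The closest algebraic results give sufficient conditions for splitting without a border. A complex monic matrix polynomial splits if its elementary divisors are linear (Markus and Mereutsa, 1975; Gohberg et al., 1982). Krupnik (1992) extended this to elementary divisors of degree at most two. Cohen and Pereira (2013) describe the linear right factors of regular polynomials. Theorem 1 makes no assumption on elementary divisors and measures how badly splitting can fail. Completion results, such as those of Amparan et al. (2023), prescribe the eigenstructure of an enlarged polynomial rather than a factorization.

We borrow several techniques. Lemma 2 adapts the Wong sequence argument of Fortin and Reutenauer (2004) and Ivanyos et al. (2015). Lemma 5 is a weighted form of van der Corput's repeated halving. Lemma 7 adapts the Riesz product proof of Schmidt's theorem by Halász (1981), which builds on the Haar function method of Roth (1954). Proposition 3 uses the Hankel rank argument of Ho and Kalman (1966).

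## 6 Examples

We report exact values in place of experiments.

| Filter | $L$ | $w(F)$ | $h(F)$ |
|---|---|---|---|
| $\lambda^LI_n$ | any | $2n$ | $2n$ |
| $I-\lambda^2J_n$, $n\ge2$ | $2$ | $n$ | $n+1$ |
| $I-\lambda^3(J_6\oplus J_6)$ | $3$ | $12$ | $14$ |

*Table 2: Filters that need zero, one and two spare channels.*

The first two rows follow from Theorems 1 and 2, Section 2.2 and equation (7) below. The third is proved in Appendix A.5. It shows that one spare channel can already fail with three layers.

## 7 Conclusions and Future Research

The minimal width of the generalized polynomial model equals the rank width up to a logarithmic term, and the order of this term cannot be improved. Shared weights can require almost $L$ times as many channels.

The sharp constant in Theorem 1 remains open. It would also be useful to know how the number of spare channels falls when the depth may exceed the degree of the filter.

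## 8 Societal Impacts and Limitations

This work is theoretical and uses no data. It concerns linear layers and does not address training or the size of the constructed weights. The constants in Theorem 1 are far apart, and its logarithmic lower bound is meaningful only asymptotically.

The lower bounds concern exact representation. The hard filters are exceptional, since Lemma 1 gives $b(P)\le1$ whenever $\det P$ has simple roots. By compactness, however, models of width below $h(F)$ can converge to $F$ only if their weights diverge.

## Appendix A: Proof of Theoretical Results

### A.1 A Criterion for Bordered Factorization

Let $R=\mathbb R[z]$. Vectors are rows, dimensions are over $\mathbb R$, and $R^n_{<j}$ denotes the vectors of degree less than $j$. For a monic $n\times n$ polynomial $P$ of degree $L$, put $M=R^n/R^nP$ and write $[v]$ for the class of $v$. Let $V_j$ be the image of $R^n_{<j}$ in $M$. Division by $P$ shows that $\dim V_j=nj$ for $j\le L$ and that $V_L=M$.

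A property is *generic* if it holds on a nonempty Zariski open subset of a real vector space. Finitely many generic properties can be satisfied at once.

**Lemma 1.** *Let $\xi:M\to(\mathbb R(z)/R)^r$ be $R$-linear, and let $M=K_0\supseteq\dots\supseteq K_L$ be submodules. Suppose that for $1\le j\le L$:*

*(a) $V_j+K_j=M$;*

*(b) $V_j\cap K_j\cap\ker\xi=0$;*

*(c) $\dim K_{j-1}/K_j\le n+r$.*

*Then $b(P)\le r$. In particular, $b(P)\le r$ if $M$ is a direct sum of $r$ cyclic modules.*

*Proof.* Put $h=n+r$. Write $\xi([v])=v\Xi\bmod R^r$, where $\Xi$ is a strictly proper rational $n\times r$ matrix. Then $G=P\Xi$ is a polynomial of degree less than $L$. The $R$-linear map
$$\omega:R^n\oplus R^r\to\mathbb R(z)^r,\qquad\omega(v,v')=v'-v\Xi,$$
vanishes on the rows of $(P,G)$.

Let $\Gamma_j=\{(v,v'):[v]\in K_j\}$ and $Y_j=\Gamma_j\cap R^h_{<j}$. By (a), $R^h_{<j}+\Gamma_j=R^h$. Hence $u_j:=\dim Y_j=hj-\dim M/K_j$, and (c) shows that $u_j$ is nondecreasing. If $(v,v')\in Y_j$ and $\omega(v,v')=0$, then $[v]=0$ by (b). This forces $v=0$ and then $v'=0$. Thus $\omega$ is injective on $Y_j$.

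Consider functionals $\ell(x)=\langle\omega(x)(\alpha),c\rangle$, where $c\in\mathbb R^r$, $\alpha\in\mathbb R$ and $\det P(\alpha)\ne0$. They separate the points of $Y_j$, so $u_j$ generic ones form a basis of its dual. Choose $\ell_1,\dots,\ell_{u_L}$ so that the first $u_j$ have this property for every $j$. Put
$$\Lambda_j=\Gamma_j\cap\ker\ell_1\cap\dots\cap\ker\ell_{u_j}.$$
Since $\ell(zx)=\alpha\ell(x)$, the $\Lambda_j$ form a decreasing chain of submodules. We have $\Gamma_j=Y_j\oplus\Lambda_j$, and hence $R^h=R^h_{<j}\oplus\Lambda_j$.

There is therefore a unique monic $h\times h$ polynomial $Q_j$ of degree $j$ with rows in $\Lambda_j$. Division by $Q_j$ gives $\Lambda_j=R^hQ_j$. The inclusions show that $Q_jQ_{j-1}^{-1}$ is a polynomial, necessarily monic of degree one. So $Q_L$ is a product of monic linear factors. The rows of $(P,G)$ lie in $\Lambda_L$, and by uniqueness they are the first $n$ rows of $Q_L$.

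For the last claim, note that $R/(d)$ embeds in $\mathbb R(z)/R$ by $1\mapsto1/d$. Take $\xi$ injective and all $K_j=M$. ∎

### A.2 Upper Bound in Theorem 1

For a space $\mathcal B$ of linear maps, let $\mathcal BU$ be the span of the images of $U$ under its members.

**Lemma 2.** *Let $V,T$ be finite-dimensional real spaces, and let $\mathcal B\subseteq\operatorname{Hom}(V,T)$ be a subspace with maximal rank $\rho$. Suppose that only finitely many subspaces of $T$ have the form $\mathcal BU$. Then some subspace $U\subseteq V$ satisfies*
$$\rho=\dim V-\dim U+\dim\mathcal BU.$$

*Proof.* Let $\Omega\subseteq\mathcal B$ be the dense set of maps of rank $\rho$. Among the subspaces $T'=\mathcal BU_0$ that lie in the image of every $\phi\in\Omega$, choose a maximal one. The zero subspace is a candidate. A bar will denote composition with $T\to T/T'$.

For $\phi\in\Omega$, the rank of $\bar\phi$ is $\rho-\dim T'$. By density, no $\bar\psi$ with $\psi\in\mathcal B$ has larger rank. Hence $\bar\psi(\ker\bar\phi)\subseteq\operatorname{im}\bar\phi$, since otherwise $\bar\phi+t\bar\psi$ would have larger rank for small $t\ne0$. The subspace $U_\phi=\ker\bar\phi$ contains $U_0$, so
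$$T'\subseteq\mathcal BU_\phi\subseteq\operatorname{im}\phi .$$

By finiteness, $\mathcal BU_\phi$ takes one value $T''$ on a Zariski dense set of maps $\phi$. The closed condition $\dim(T''+\operatorname{im}\phi)\le\rho$ then holds on all of $\mathcal B$. Maximality gives $T''=T'$. Take $U=U_\phi$ for any $\phi$ in this dense set. ∎

Write $M=B_1\oplus\dots\oplus B_n$, where $B_i=R/(d_i)$ and $d_{i+1}\mid d_i$. Zero blocks are allowed. The numbers $\delta_i=\dim B_i$ are nonincreasing and sum to $nL$. Let $\pi_{\mathcal I}$ be the projection onto $\bigoplus_{i\in\mathcal I}B_i$, and let $\mathcal E=\operatorname{End}_R(M)$.

For $x\in\mathbb R^n$, put $\sigma_a(x)=x_1+\dots+x_a$. For every nonnegative nonincreasing vector $c$, summation by parts gives
$$\sigma_a(x)\le\sigma_a(y)\text{ for all }a\quad\Longrightarrow\quad\langle c,x\rangle\le\langle c,y\rangle.\tag{3}$$

**Lemma 3.** *Let $1\le j\le L$, $\theta=j/L$ and $\mathcal I\subseteq[n]$. For generic $g\in\mathcal E$, the restriction of $\pi_{\mathcal I}g$ to $V_j$ is*

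- *injective, if $|\mathcal I\cap[a]|\ge\theta a$ for all $a\in[n]$;*
- *surjective, if $|\mathcal I\cap[a]|\le\theta a$ for all $a\in[n]$.*

*Proof.* Let $\Phi\subseteq M$ be a submodule. For $1\le i<L$, multiplication by $z$ embeds $(\Phi\cap V_i)/(\Phi\cap V_{i-1})$ in $(\Phi\cap V_{i+1})/(\Phi\cap V_i)$. So $\dim(\Phi\cap V_i)$ is convex in $i$, and
$$\dim(\Phi\cap V_j)\le\theta\dim\Phi.\tag{4}$$

Let $\mathcal B=\{\pi_{\mathcal I}g|_{V_j}:g\in\mathcal E\}$. For $U\subseteq V_j$, put $\Phi=\mathcal EU$. Since $\mathcal E$ contains the projections and multiplication by $z$, we have $\Phi=\bigoplus_i\Phi_i$ with submodules $\Phi_i\subseteq B_i$. Also $\mathcal BU=\bigoplus_{i\in\mathcal I}\Phi_i$. Each $B_i$ has finitely many submodules, so Lemma 2 applies.

Take $U$ from that lemma and put $\varphi_i=\dim\Phi_i$. An embedding $B_{i+1}\to B_i$ sends $\Phi_{i+1}$ into $\Phi_i$, so $\varphi_i$ is nonincreasing. A surjection $B_i\to B_{i+1}$ sends $\Phi_i$ into $\Phi_{i+1}$, so $\delta_i-\varphi_i$ is nonincreasing. Since $U\subseteq\Phi\cap V_j$, inequality (4) gives
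$$\rho\ge\theta\sum_{i=1}^n(\delta_i-\varphi_i)+\sum_{i\in\mathcal I}\varphi_i .$$
In the first case, (3) with $c=\varphi$ gives $\rho\ge\theta\sum_i\delta_i=\dim V_j$. In the second, (3) with $c=\delta-\varphi$ gives $\rho\ge\sum_{i\in\mathcal I}\delta_i$. ∎

**Lemma 4.** *For each $i$, let $B_i=K_{0,i}\supseteq\dots\supseteq K_{L,i}$ be submodules. Put*
$$\mathcal I_j^+=\{i:K_{j,i}\ne B_i\},\qquad\mathcal I_j^-=\{i:K_{j,i}=0\}.$$
*Suppose that for all $j\in[L]$ and $a\in[n]$,*
$$|\mathcal I_j^+\cap[a]|\le\frac{ja}L\le|\mathcal I_j^-\cap[a]|+r,\qquad\sum_i\dim K_{j-1,i}/K_{j,i}\le n+r .$$
*Then $b(P)\le r$.*

*Proof.* Choose $(g,\xi)$ generically in the finite-dimensional space $\mathcal E\times\operatorname{Hom}_R(M,(\mathbb R(z)/R)^r)$. Then $g$ is invertible. We apply Lemma 1 to $K_j=g^{-1}(\bigoplus_iK_{j,i})$. Condition (c) is assumed. Condition (a) holds because $\pi_{\mathcal I_j^+}g$ is surjective on $V_j$ by Lemma 3.

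For (b), it suffices that $(\pi_{\mathcal I_j^-}g,\xi)$ be injective on $V_j$. This condition is Zariski open, so we need only one such pair for each $j$. Form $\mathcal I$ by adding to $\mathcal I_j^-$ the $r$ smallest missing indices, or all of them if there are fewer. Then
$$|\mathcal I\cap[a]|=\min\{a,\ |\mathcal I_j^-\cap[a]|+r\}\ge ja/L.$$
By Lemma 3, some $\pi_{\mathcal I}g$ is injective on $V_j$. Let $\xi$ be $\pi_{\mathcal I\setminus\mathcal I_j^-}g$ followed by an embedding in $(\mathbb R(z)/R)^r$. ∎

Call a coordinate *fractional* if it lies in $(0,1)$.

**Lemma 5.** *Let $d=\lceil\log_2\min(n,L)\rceil$. There are vectors $0=x(0)\le x(1)\le\dots\le x(L)=\mathbf 1$ in $\mathbb R^n$, each with at most $4d+1$ fractional coordinates, such that for all $j$ and $a$,*
$$\langle\delta,x(j)\rangle=nj,\qquad-d\le\sigma_a(x(j))-ja/L\le2d .$$

*Proof.* We first show how to split a vector. Given $v\in[0,1]^n$ and $\alpha\in[0,1]$, we find $u$ with $0\le u\le v$ and
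$$\langle\delta,u\rangle=\alpha\langle\delta,v\rangle,\qquad-1\le\sigma_a(u-\alpha v)\le2\quad\text{for all }a,$$
such that $u_i\in\{0,v_i\}$ for all but at most one $i$.

Choosing coordinates from $\{0,v_i\}$ greedily gives vectors $u^+$ and $u^-$ with $\sigma_a(u^+-\alpha v)\in[0,1]$ and $\sigma_a(u^--\alpha v)\in[-1,0]$ for all $a$. By (3),
$$\langle\delta,u^-\rangle\le\alpha\langle\delta,v\rangle\le\langle\delta,u^+\rangle.$$
Move continuously from $u^-$ to $u^+$, changing coordinates $1,\dots,n$ in turn. At a vertex of this path, each prefix error is either an error of $u^+$, or an error of $u^+$ plus a difference of two errors of $u^-$. So all errors along the path lie in $[-1,2]$. The intermediate value theorem gives $u$.

Now start with the interval $[0,L]$ and perform $d$ rounds of bisection. In each round, split every current interval $[p,p']$ of length at least two at $t=\lfloor(p+p')/2\rfloor$. Apply the splitting step to $v=x(p')-x(p)$ and $\alpha=(t-p)/(p'-p)$, and set $x(t)=x(p)+u$.

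This preserves monotonicity and the identity for $\langle\delta,x\rangle$. The prefix error at $t$ is a convex combination of those at $p$ and $p'$, plus a number in $[-1,2]$. After $d$ rounds, all errors therefore lie in $[-d,2d]$. For each final interval, both endpoint vectors have entries in $\{0,1\}$ outside a common set of at most $d$ coordinates.

If $L\le n$, every $x(j)$ is now defined. Otherwise each final interval has length at most $\lceil L/n\rceil<2L/n$, so $\sigma_n(x(p')-x(p))<2+3d$. At most $3d+1$ coordinates then pass from $0$ to $1$ on it. Linear interpolation defines the remaining vectors, with at most $4d+1$ fractional coordinates. ∎

*Proof of the upper bound.* Put $r=11d+4$, and define $y(j)$ by
$$\sigma_a(y(j))=\max\{0,\ \sigma_a(x(j))-6d-2\}.$$
Thus $y(j)$ is $x(j)$ with its first $6d+2$ units of mass removed. It has at most $4d+2$ fractional coordinates. Each $y_i$ is a nondecreasing function of $x_i$ and $\sigma_{i-1}(x)$, so $y(j)$ is nondecreasing in $j$. The prefix sums of $y(j)-y(j-1)$ are at most those of $x(j)-x(j-1)$. By (3),
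$$\langle\delta,y(j)-y(j-1)\rangle\le n .$$

Fix a composition series of each $B_i$. Its steps have dimension at most two, because the field is $\mathbb R$. Let $K_{j,i}$ be the smallest member of the series with codimension at most $\delta_iy_i(j)$. The rounding loses less than two at a fractional coordinate, and nothing elsewhere. Hence
$$\sum_i\dim K_{j-1,i}/K_{j,i}\le n+2(4d+2)\le n+r .$$

If $\sigma_a(y(j))=0$, then $\mathcal I_j^+\cap[a]$ is empty. Otherwise
$$|\mathcal I_j^+\cap[a]|\le\sigma_a(y(j))+4d+2=\sigma_a(x(j))-2d\le ja/L .$$
In both cases,
$$|\mathcal I_j^-\cap[a]|\ge\sigma_a(y(j))-(4d+2)\ge ja/L-r.$$
Lemma 4 gives $b(P)\le r$. ∎

*Proof of the statements on small borders.* For $L=2$, use the chain $M\supseteq\bigoplus_{i\text{ odd}}B_i\supseteq B_1$ in Lemma 4, with $r=1$. The counting conditions are immediate. The two steps have dimensions $\delta_2+\delta_4+\cdots$ and $\delta_3+\delta_5+\cdots$, both at most $n$. So $b(n,2)\le1$.

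For $L\ge2$, the bound $b(n,L)\ge1$ follows from Section 2.2 if $n\ge2$, and from $z^{L-2}(z^2+1)$ if $n=1$. ∎

### A.3 Lower Bound in Theorem 1

We allow any representation
$$P=US_1\cdots S_LU',\tag{5}$$
where $U,U'$ are constant and the $S_i$ are $h\times h$ polynomials of degree at most one. Put $r=h-n$, $A_j=US_1\cdots S_j$ and $Q_j=S_{j+1}\cdots S_LU'$. Define submodules of $M$ by
$$N_j=\{[v]:vP^{-1}A_j\in R^h\},\qquad N_j^+=\{[xQ_j]:x\in R^h\}.$$

**Lemma 6.** *The modules $N_j$ increase with $j$, and $N_j\subseteq N_j^+$. Moreover,*
$$V_{L-j}\cap N_j=0,\qquad V_{L-j}+N_j^+=M,$$
*and $N_j^+/N_j$ is generated by $r$ elements.*

*Proof.* The inclusions follow from $A_{j+1}=A_jS_{j+1}$ and $v=(vP^{-1}A_j)Q_j$.

If $\deg v<L-j$, then $vP^{-1}A_j$ vanishes at infinity. If it is also a polynomial, it is zero, and so $v=0$. This proves the first identity.

Let $A^*$ be the coefficient of $z^j$ in $A_j$. Since $P=A_jQ_j$ is monic, $A^*Q_j$ is monic of degree $L-j$. Division by it proves the second identity.

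Finally, let $\Sigma=R^h\cap\mathbb R(z)^nA_j$. The matrix $A_j$ has rank $n$, so $R^h/\Sigma$ is torsion-free of rank $r$, and hence free. For $x\in\Sigma$ we have $xQ_jP^{-1}A_j=x$, so $[xQ_j]\in N_j$. Thus $R^h/\Sigma$ maps onto $N_j^+/N_j$. ∎

We next need a version of Schmidt's theorem for counting functions that are only close to integers on average. Write $\|t\|$ for the distance from $t$ to $\mathbb Z$. For a function $D$ on a grid, the *mass* of the rectangle $[u,u']\times[a,a']$ is
$$\mu=D(u',a')-D(u,a')-D(u',a)+D(u,a).$$

**Lemma 7.** *Let $k=2^m$, $m\ge4$ and $\frac12\le\beta\le1$. Let $\mathbb E$ denote the average over $\{0,\dots,k-1\}^2$. Suppose that a function $D$ on this grid vanishes on both axes, gives every rectangle nonnegative mass, and satisfies*
$$0\le\Delta(u,a):=\frac{\beta ua}{k}-D(u,a)\le r,\qquad\mathbb E\|D\|\le2^{-9}.$$
*Then $r\ge2^{-18}(m-3)$.*

*Proof.* The mass of a rectangle is the sum of the masses of its unit squares. So disjoint rectangles have total mass at most $D(k-1,k-1)\le k$.

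Let $\mathsf B$ be a product of two dyadic intervals of grid points, each with at least two points, and let $|\mathsf B|$ be its number of points. Its Haar function $\chi_{\mathsf B}$ is $1$ on the lower left and upper right quarters, $-1$ on the other two, and $0$ elsewhere. Corresponding points of the four quarters are the corners of $|\mathsf B|/4$ rectangles $\mathsf T$, each of area $|\mathsf B|/4$. Therefore
$$\sum\Delta\chi_{\mathsf B}=\sum_{\mathsf T}\Big(\frac{\beta|\mathsf B|}{4k}-\mu(\mathsf T)\Big),\qquad0\le\mu(\mathsf T)\le\mu(\mathsf B).\tag{6}$$

For $1\le s\le m-3$, tile the grid by $4k$ boxes of shape $2^s\times2^{m-2-s}$. At least $2k$ of them have mass below $\frac12$. Let $f_s$ be the sum of their Haar functions. In such a box $\mu(\mathsf T)=\|\mu(\mathsf T)\|$, which is at most the sum of $\|D\|$ over the corners of $\mathsf T$. These boxes contain at least $k^2/8$ rectangles $\mathsf T$, with disjoint sets of corners. By (6),
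$$\mathbb E[\Delta f_s]\ge\frac18\cdot\frac\beta{16}-\mathbb E\|D\|\ge2^{-9}.$$

Now let $s_1<\dots<s_p$ with $p\ge2$, and put $t=s_p-s_1$. A one-dimensional Haar function is constant on each strictly shorter dyadic interval. Hence $f_{s_1}\cdots f_{s_p}$ is a signed sum of Haar functions of disjoint boxes of shape $2^{s_1}\times2^{m-2-s_p}$. In particular, it has mean zero. These boxes have $|\mathsf B|=2^{-t}k/4$, so (6) gives
$$|\mathbb E[\Delta f_{s_1}\cdots f_{s_p}]|\le\frac1{k^2}\cdot\frac{|\mathsf B|}4\Big(\frac k4+k\Big)\le2^{-t-3}.$$

Put $\eta=2^{-8}$ and $\Pi=\prod_s(1+\eta f_s)$. Then $\Pi\ge0$ and $\mathbb E\Pi=1$. Expand the product, use $\mathbb E\Delta\ge0$, and group the higher terms by $s_1$ and $t$. This gives
$$
\begin{aligned}
r\ge\mathbb E[\Delta\Pi]&\ge(m-3)\Big(2^{-9}\eta-\eta^2\sum_{t\ge1}(1+\eta)^{t-1}2^{-t-3}\Big)\\
&\ge(m-3)\big(2^{-17}-2^{-18}\big).\qquad∎
\end{aligned}
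$$

*Proof of the lower bound.* We may assume that $m=\lfloor\frac13\log_2\min(n,L)\rfloor$ is at least $4$. Put $k=2^m$. Let $s_a=(k+1-a)k$ for $2\le a\le k$, and choose $s_1\ge k^2$ so that $\sum_as_a=n$. This is possible because $n\ge k^3$. Take
$$P=z^LI-(J_{s_1}\oplus\dots\oplus J_{s_k}),$$
and suppose that (5) holds.

Here $M=\bigoplus_{a\le k}B_a$, with $B_a=R/(z^{e_a})$ and $e_a=Ls_a$. In each block, $V_j$ is spanned by the monomials $z^t$ with $t\bmod L<j$. For a module $Y$, write $Y[z^c]$ for the kernel of $z^c$ on $Y$. For $\kappa\in\{L,2L,4L,\dots,kL\}$, define
$$\Phi_{a,\kappa}=(B_1\oplus\dots\oplus B_a)[z^\kappa],\qquad D_\kappa(j,a)=\frac1\kappa\dim(N_j\cap\Phi_{a,\kappa}).$$

**Step 1: $D_\kappa$ has nonnegative masses.** It vanishes on both axes, since $N_0=0$. For $j\le j'$ and $a\le a'$, the spaces $N_j\cap\Phi_{a',\kappa}$ and $N_{j'}\cap\Phi_{a,\kappa}$ lie in $N_{j'}\cap\Phi_{a',\kappa}$ and meet in $N_j\cap\Phi_{a,\kappa}$. Counting dimensions shows that every rectangle has nonnegative mass.

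**Step 2: $ja/L-r\le D_\kappa(j,a)\le ja/L$.** The space $\Phi_{a,\kappa}$ has dimension $a\kappa$ and meets $V_{L-j}$ in dimension $(1-j/L)a\kappa$. Since $V_{L-j}\cap N_j=0$, the upper bound follows.

For the lower bound, let $a\ge1$, $e=e_a-\kappa$ and $\Psi=z^\kappa M+M[z^e]$. We have $e_i\le e$ for $i>a$. Hence
$$M/\Psi=\bigoplus_{i\le a}B_i/z^\kappa B_i,\qquad\Phi_{a,\kappa}=(z^eM)[z^\kappa].$$
The image of $V_{L-j}$ in $M/\Psi$ has dimension $(1-j/L)a\kappa$. By Lemma 6, the image of $N_j^+$ has dimension at least $ja\kappa/L$. Its quotient by the image of $N_j$ has $r$ generators and is killed by $z^\kappa$. So the image of $N_j$ has dimension at least $(ja/L-r)\kappa$.

Put $Y=z^eN_j$. The image of $N_j$ is a quotient of
$$N_j/(z^\kappa N_j+N_j[z^e])\cong Y/z^\kappa Y.$$
Finally, $\dim Y/z^\kappa Y=\dim Y[z^\kappa]$, and $Y[z^\kappa]\subseteq N_j\cap\Phi_{a,\kappa}$. This proves the lower bound.

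**Step 3: $D_\kappa$ is nearly integral at most scales.** Fix $(j,a)$, and put $H=N_j\cap(B_1\oplus\dots\oplus B_a)$. The integers $\nu_c=\dim H[z^c]/H[z^{c-1}]$ are nonincreasing in $c$, and $D_\kappa(j,a)$ is the mean of $\nu_1,\dots,\nu_\kappa$. Therefore $\nu_\kappa\le D_\kappa$ and $D_{2\kappa}\le(D_\kappa+\nu_\kappa)/2$. It follows that
$$\|D_\kappa\|\le D_\kappa-\nu_\kappa\le2(D_\kappa-D_{2\kappa}).$$
Summing over the scales and using Step 2,
$$\sum_{t=0}^{m-1}\|D_{2^tL}(j,a)\|\le2r .$$

**Step 4: conclusion.** Restrict to $j=u\lfloor L/k\rfloor$ with $0\le u,a<k$. Then $ja/L=\beta ua/k$, where $\beta=k\lfloor L/k\rfloor/L\in[\frac12,1]$. By Step 3, some $\kappa$ has $\mathbb E\|D_\kappa\|\le2r/m$ on this grid.

If $2r/m>2^{-9}$, then $r>2^{-10}m$. Otherwise Lemma 7 applies. In both cases,
$$r\ge2^{-18}(m-3)\ge2^{-20}\big(\log_2\min(n,L)-12\big).\qquad∎$$

### A.4 Proofs of Theorem 2 and Proposition 3

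*Proof of Theorem 2.* In (1), we have $\operatorname{rank}W_0\ge\rho_1$, $\operatorname{rank}W_{L+1}\ge\rho_2$ and $F_0=W_0W_{L+1}$. Sylvester's rank inequality gives $h\ge w$.

Suppose next that $F$ is $n\times n$ with $F_0=I$. Then $W_0W_{L+1}=I$, so a change of hidden basis makes $W_0=(I,0)$ and $W_{L+1}=(I,0)^\top$. Substituting $z=1/\lambda$ and $Z_i=-\gamma W_i$ shows that
$$h(F)=n+b(P),\qquad P(z)=z^LF(1/z).\tag{7}$$
Every monic $P$ arises in this way, which proves the last assertion of the theorem.

For a general filter, choose bases of the common column space and the common row space of its coefficients. This writes $F=UF'U'$, where $U,U'$ are constant, $F'$ is $\rho_1\times\rho_2$, and $F'_0=\operatorname{diag}(I_{\rho_0},0)$. It suffices to represent $F'$.

Split $w$ coordinates into groups of sizes $\rho_0$, $\rho_1-\rho_0$ and $\rho_2-\rho_0$. Let $S$ consist of the rows of $I_w$ in the first two groups. Let $T$ consist of its columns in the first and third groups. Then $ST=F'_0$, $SS^\top=I$ and $T^\top T=I$, so
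$$F'=S\Big(I_w+\sum_{k\ge1}\lambda^kS^\top F'_kT^\top\Big)T .$$
By (7), $h(F)\le w+b(w,L)$.

The remaining bound is Horner's rule. Write
$$F'=(1+\lambda)^LF'_0+\lambda\sum_{i=1}^L(1+\lambda)^{L-i}H_i$$
with constant matrices $H_i$, and take
$$W_0=(I,F'_0),\qquad\gamma W_i=\begin{pmatrix}0&H_i\\0&I\end{pmatrix},\qquad W_{L+1}=\begin{pmatrix}0\\I\end{pmatrix}.$$
This represents $F'$ with width $\rho_1+\rho_2=w+\rho_0$. ∎

*Proof of Proposition 3.* Theorem 2 gives $h(F)\le\rho_1+\rho_2\le2n$, with equality for $F=\lambda^LI$.

For GPCN, let $W$ be the shift on $L+1$ blocks of size $n$, let $W_0$ select the first block, and let $W_{L+1}$ stack the matrices $F_k/\theta_k$. This represents $F$ with width $(L+1)n$. Conversely, for $F=\lambda^LI$, the block matrix $(W_0W^{a+c}W_{L+1})_{0\le a,c\le L}$ is antitriangular with invertible antidiagonal blocks. It has rank $(L+1)n$ and factors through $\mathbb R^h$.

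For the last claim, take $F_0=F_L=I$ and $F_k=\operatorname{diag}(1,0,\dots,0)$ for $0<k<L$. Every $\theta_k$ in (2) must be nonzero. Delete the first row of $W_0$ and the first column of $W_{L+1}$, obtaining $U$ and $U'$. The matrix $(UW^{a+c+1}U')_{0\le a,c<L}$ is again antitriangular with invertible antidiagonal blocks. Hence $h\ge L(n-1)$. ∎

### A.5 The Three-Layer Example

Let $P=z^3I-(J_6\oplus J_6)$, so that $M=(R/(z^{18}))^2$. Lemma 1 gives $b(P)\le2$. Suppose that (5) holds with monic linear factors $S_i$ and $h\le13$. We apply Lemma 6.

Since $V_2\cap N_1=0$, we have $\dim N_1[z^3]\le6-4=2$. So $N_1$ has no cyclic summand of dimension three or more, and $\dim N_1\le2$.

Since $V_1+N_2^+=M$, the module $Y=M/N_2^+$ has $\dim Y/z^3Y\le2$. For the same reason, $\dim Y\le2$. The module $N_2^+/N_2$ is cyclic, so its dimension is at most $18$. Therefore
$$\dim N_2/N_1\ge36-2-18-2=14 .$$

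However, $[v]\mapsto vP^{-1}A_1\bmod R^h$ embeds $N_2/N_1$ in $R^hS_2^{-1}/R^h$, which has dimension $h\le13$. This contradiction gives $b(P)=2$. By (7), the filter $I-\lambda^3(J_6\oplus J_6)$ has minimal width $14$. ∎
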